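\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm,algorithmic}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\SReg}{\mathsf{SReg}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\CACV}{\mathsf{CACV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf The Optimal Network Speedup in Distributed Online\\ Optimization with Long-Term Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network of $N$ computing units faces arbitrary convex losses for $T$ time-steps, under common convex constraints in $\reals^d$. Each unit evaluates the constraints once per time-step, at the decision it plays. Existing bounds on the cumulative absolute constraint violation are no better than $N$ times the bound for one learner. We show that cooperation reduces the violation, and we determine by how much. If information crosses the network within $\tau$ time-steps, our algorithm has expected violation $\tilde\calO(\sqrt d+N\tau d^{1/4})$, summed over all units and time-steps. Its regret is $\calO(N\sqrt{\tau T})$ for convex losses and $\calO(N\tau\log T)$ for strongly convex losses, plus $\calO(N(d+\tau\sqrt d)\log T)$. No feasible point needs to be known, and Slater's condition is not assumed. Conversely, for $T\ge d$, every algorithm on every network has worst-case violation $\tilde\Omega(\sqrt d+Nd^{1/4})$, whatever its regret. On complete graphs and expanders, the optimal violation per unit is thus $\tilde\Theta(\sqrt d/N+d^{1/4})$: the speedup is linear up to $d^{1/4}$ units and then stops. We also prove that a polynomial dependence on $\tau$ is unavoidable, and we extend the upper bound to one-point bandit feedback on the losses.
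\end{abstract}

\section{Introduction}

In Online Convex Optimization (OCO), a learner repeatedly selects a decision before seeing the convex loss by which it is judged. Projected gradient methods keep the regret in $\calO(\sqrt T)$, and in $\calO(\log T)$ for strongly convex losses \cite{zinkevich,hak}. A single projection, however, can take many evaluations of the functions that define the feasible set. The framework of long-term constraints \cite{mahdavi} avoids this cost. The learner evaluates the constraints only where it plays, may play infeasible points, and is charged for its accumulated violation.

Yuan, Proutiere and Shi \cite{yps} brought this framework to networks. Their units see different losses, share the same constraints, and communicate over a time-varying directed graph. They showed that each unit can match the dependence on $T$ of the centralized algorithms then available. They also motivated the model by the hope that an agent learns faster by drawing on the experience of others. For the worst-case regret no such gain is possible, since all units may be handed the same loss. The situation is different for the constraints. Think of servers that adapt a classifier to their own traffic, subject to a common bound on its convex risk over a large reference corpus. Whenever one server finds that its classifier exceeds the bound, it obtains an inequality that is valid for all servers. The network collects $N$ such inequalities per time-step, and it also pays for $N$ decisions. This paper asks how much of this cost can be shared.

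\subsection{Distributed Online Convex Optimization (DOCO) Framework}

We use the model of \cite{yps}. There are $N$ units, and messages travel along the edges of a directed graph $\calG_t$ at the end of time-step $t$. Decisions lie in the Euclidean unit ball $\calB\subset\reals^d$. The horizon $T\ge3$ is known.

{\bf Decision constraints.} For convex functions $c_1,\ldots,c_p$, let
$$
v(x)=\sum_{s=1}^p[c_s(x)]_+,\qquad \calX=\{x\in\calB: v(x)=0\}.
$$
The functions $c_s$ are the same at all units and are accessible only through evaluations.

{\bf Optimization process.} In time-step $t$, unit $i$ plays $x_i(t)\in\calB$. It obtains the value and one subgradient of each $c_s$ at $x_i(t)$, which is the access used by the algorithms of \cite{yps}. The rule selecting the subgradient is part of the problem instance. The unit also receives feedback on its local loss $\ell_{i,t}$, and then communicates.

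{\bf Regret and cumulative absolute constraint violation.} The performance measures are
\begin{align*}
\Reg(i,T)&=\sum_{t=1}^T\sum_{j=1}^N\ell_{j,t}(x_i(t))-\min_{u\in\calX}\sum_{t=1}^T\sum_{j=1}^N\ell_{j,t}(u),\\
\SReg(T)&=\max_i\Reg(i,T),\qquad \CACV(T)=\sum_{t=1}^T\sum_{i=1}^Nv(x_i(t)).
\end{align*}

\subsection{Main Results}

Let $\tau$ be the latency of the network, that is, the number of time-steps needed to relay a message between any two units.

{\bf Full-information feedback.} We give an algorithm with
$$
\E[\CACV(T)]=\calO\big((\sqrt{d\log T}+N\tau d^{1/4})\log T\big).
$$
Its regret is $\calO(N\sqrt{\tau T})$ for convex losses and $\calO(N\tau\log T)$ for strongly convex losses, up to an additive term that is logarithmic in $T$ (Theorem~\ref{thm:full}). With the same growth of the regret in $T$, the violation bounds of \cite{yps} are $\calO(NT^{3/4})$ and $\calO(N\sqrt{T\log T})$.

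{\bf Bandit feedback.} The same violation bound holds when each loss is observed at one point only. The regret then grows as $T^{3/4}$, or as $T^{2/3}\log^{1/3}T$ for strongly convex losses (Theorem~\ref{thm:bandit}).

{\bf Fundamental limits.} For $T\ge d$, every randomized algorithm has expected violation $\tilde\Omega(\sqrt d+Nd^{1/4})$ on some instance, even with zero losses and unlimited communication (Theorem~\ref{thm:lower}). Hence the minimax violation on networks of polylogarithmic latency is
$$
\tilde\Theta\big(\sqrt d+Nd^{1/4}\big).
$$
Up to logarithmic factors, $d^{1/4}$ cooperating units together need to violate the constraints no more than one optimal learner does alone, and further units bring no further gain per unit. For larger latencies we prove a lower bound with $N(d\tau)^{1/4}$ as the second term. The exact exponent of $\tau$ remains open.

\subsection{Related Work}

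Mahdavi, Jin and Yang \cite{mahdavi} obtained regret $\calO(\sqrt T)$ with violation $\calO(T^{3/4})$ and left lower bounds open. Violation measures that exclude cancellation over time were studied in \cite{lamperski}, and for networks in \cite{yps,yi}. With one constraint evaluation per time-step, Sinha and Vaze \cite{sinha} reached violation $\calO(\sqrt T\log T)$, even for changing constraints. A bound of order $\sqrt T$ for a distributed model with coupled constraints appears in \cite{pan}. Smaller violations are known under stronger access or assumptions. The methods of \cite{guo,bala} solve in each time-step a problem that contains the constraint functions themselves, and those of \cite{hutchinson,mhammedi} rely on an interior point and have bounds depending on its margin. For regret alone, the role of the network is well understood \cite{wan}. We know of no earlier result in which the violation per unit decreases with $N$.

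Finding a nearly feasible point with $N$ evaluations per round is a problem of parallel convex optimization \cite{nemirovski}. Accelerated randomized smoothing \cite{dbw,scaman} has error $\calO(d^{1/4}/k+1/\sqrt{Nk})$ after $k$ rounds. The first term was improved in \cite{bjlls,resque,jst}, where the total number of evaluations for error $\epsilon$ is still at least of order $\epsilon^{-2}$. Summed over the $\tilde\calO(d)$ rounds that a cutting-plane method needs, the second term gives $\sqrt{d/N}$ per unit, a square-root speedup. The main step of our upper bound (Lemma~\ref{lem:search}) replaces that term by $\tilde\calO(\sqrt d/(Nk))$.

Several of our ingredients come from earlier work. The search phase combines the smoothing of \cite{dbw}, the accelerated level scheme of \cite{lan}, and online-to-batch averaging \cite{ccg}. Its inner routine is a regularized version of the method of inscribed ellipsoids \cite{tke}. That nested convex sets can be followed with total movement $\tilde\calO(\sqrt d)$ was shown, with other centers, in \cite{bklls}. Our restarts adapt the exponential reweighting of \cite{sinha}. The lower bound places the hidden signs of \cite{gkns} behind a variant of the wall function of \cite{bjlls}. For $\tau=1$, its two terms are essentially cumulative forms of the bounds in those two papers. Combining the constructions gives the dependence on $\tau$.

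{\bf Notation and Terminology.} We write $\|\cdot\|$ for the Euclidean norm, $[a]_+=\max\{a,0\}$, and $\partial f(x)$ for the subgradient returned at $x$. Logarithms are natural unless indicated. The symbols $\calO$ and $\Omega$ hide absolute constants, and a tilde also hides powers of $\log(NdT)$. A convex body is a compact convex set with nonempty interior. We set $1/0=\infty$.

\section{Full-Information Feedback}

In this section unit $i$ observes $\partial\ell_{i,t}(x_i(t))$ after playing.

\begin{assumption}\label{as:v}
The set $\calX$ is nonempty. The function $v$ is $1$-Lipschitz on $\calB$, and $\|\partial v(x)\|\le1$ there.
\end{assumption}

\begin{assumption}\label{as:loss}
On $\calB$, each $\ell_{i,t}$ is $1$-Lipschitz, satisfies $\|\partial\ell_{i,t}(x)\|\le1$, and is $\sigma$-strongly convex for a known $\sigma\in[0,1]$.
\end{assumption}

\begin{assumption}\label{as:net}
There is a known integer $\tau\ge1$ such that, for every $t$, whatever a unit observes in time-step $t$ can be relayed to every other unit through $\calG_t,\ldots,\calG_{t+\tau-1}$.
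\end{assumption}

General convex losses correspond to $\sigma=0$. The unit constants are a normalization. For a ball of radius $R$ and gradient bounds $G_\ell$ and $G_c$, multiply our regret bounds by $G_\ell R$ and our violation bounds by $pG_cR$, and replace $\sigma$ by $\sigma R/G_\ell$. On a fixed graph, $\tau$ can be taken to be the diameter. If the union of the graphs over each successive period of $B$ time-steps is strongly connected, as in \cite{yps}, then a message reaches a new unit in every period, and $\tau=NB$ is valid.

{\bf Cuts and centers.} An evaluation at $w\in\calB$ gives an affine minorant of $v$ and a half-space, which we call a cut:
$$
h_w(x)=v(w)+\ip{\partial v(w)}{x-w},\qquad H_w=\{x:h_w(x)\le 2/T\}.
$$
For a convex body $P$ and a point $z$ in its interior, let
$$
b_P(z)=\min\{-2\log\det A:\ A=A^{\mathsf T}\succ0,\ z+A\calB\subseteq P\},
$$
and let $b_P=\infty$ elsewhere. Put $m=\lceil32d\log T\rceil$. For $P\subseteq\calB$ and a continuous convex function $\phi$ on $\calB$, define
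\begin{equation}\label{eq:center}
\Phi(P,\phi)=\min_z\Big\{\frac12\|z\|^2+\frac8m\,b_P(z)+\phi(z)\Big\}.
\end{equation}
The minimizer $z(P,\phi)$ is called the \emph{center}.

Our algorithm, DOCO-SC (SC stands for Shared Cuts), has two phases. The search phase, Algorithm~\ref{alg:search}, ignores the losses and produces a nearly feasible point $y_K$. It occupies the first $T_0=2\tau K\le2m+2\tau$ time-steps, or the whole horizon if that is shorter. The cuts of an epoch are collected in parallel, but they are processed one after another, and it is the resulting centers that are averaged. Each of the $N\tau$ evaluations thus has its own opportunity to move the center, which is the source of the linear speedup.

\begin{algorithm}[ht]
\caption{{\sf DOCO-SC}, search phase}
\label{alg:search}
\begin{algorithmic}[1]
\REQUIRE $\theta=d^{1/4}$, $n=N\tau$, $K=\lceil m/\tau\rceil$, $\alpha_k=\frac2{k+1}$, $r_k=\frac\theta{k+\theta}$
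\STATE Every unit sets $P=\calB$ and $y_0=0$
\FOR{epoch $k=1$ to $K$}
\STATE Set $z_{k,1}=z(P,0)$ and $\tilde x_k=(1-\alpha_k)y_{k-1}+\alpha_kz_{k,1}$
\STATE For $2\tau$ time-steps, each unit plays $(1-r_k)\tilde x_k+r_kU$, where $U$ is uniform on $\calB$ and independent across units and time-steps
\STATE The cuts at the $n$ points played in the first $\tau$ of these time-steps are relayed to all units. List the points as $w_{k,1},\ldots,w_{k,n}$, by time-step and unit index
\FOR{$j=1$ to $n$}
\STATE If $z_{k,j}\notin H_{w_{k,j}}$, replace $P$ by $P\cap H_{w_{k,j}}$. In either case set $z_{k,j+1}=z(P,0)$
\ENDFOR
\STATE Set $\bar z_k=\frac1n\sum_{j=1}^nz_{k,j}$ and $y_k=(1-\alpha_k)y_{k-1}+\alpha_k\bar z_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

In the tracking phase, Algorithm~\ref{alg:track}, unit 1 tests each new decision before the other units adopt it. The losses enter through the surrogates
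\begin{equation}\label{eq:surrogate}
q_{i,t}(x)=\ip{\partial\ell_{i,t}(x_i(t))}{x-x_i(t)}+\frac\sigma2\|x-x_i(t)\|^2,\qquad q_t=\frac1N\sum_{i=1}^Nq_{i,t}.
\end{equation}
For surrogates that are $M$-Lipschitz and $\sigma$-strongly convex on $\calB$, the initial weight $\eta(M,\sigma)$ is defined by
\begin{equation}\label{eq:eta}
\frac1{\eta(M,\sigma)}=M(m+\tau\sqrt m)+\min\Big\{M\sqrt{\tau T},\ \frac{\tau M^2\log T}\sigma\Big\}.
\end{equation}

\begin{algorithm}[ht]
\caption{{\sf DOCO-SC}, tracking phase}
\label{alg:track}
\begin{algorithmic}[1]
\REQUIRE Initial weight $\eta$ and the point $y_K$
\STATE Unit 1 sets $P=\calB$, $\phi=0$, $D=0$, and the stage index $j=1$
\FOR{$t=T_0+1$ to $T$}
\STATE Unit 1 plays $z_t=z(P,\phi)$. The point is \emph{accepted} if $v(z_t)\le2/T$ and \emph{rejected} otherwise
\STATE Each unit $i\ge2$ plays $z_{t-\tau}$ if $t-\tau>T_0$ and $z_{t-\tau}$ was accepted. Otherwise it plays $y_K$, and $t$ is called a \emph{fallback step}
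\STATE The point $z_t$ and its status are relayed to all units, and each $q_{i,t}$ is relayed to unit 1
\STATE If $z_t$ is rejected, unit 1 adds $\Phi(P\cap H_{z_t},\phi)-\Phi(P,\phi)$ to $D$ and replaces $P$ by $P\cap H_{z_t}$
\STATE If $t-\tau+1>T_0$, unit 1 adds $2^{1-j}\eta\,q_{t-\tau+1}$ to $\phi$
\STATE If $D\ge4$, unit 1 resets $P=\calB$, $\phi=0$, $D=0$, and increases $j$ by one
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convex and strongly convex losses, full-information feedback]\label{thm:full}
Under Assumptions \ref{as:v}--\ref{as:net}, DOCO-SC with $\eta=\eta(3,\sigma)$ satisfies, on every run,
$$
\SReg(T)=\calO\Big(N\min\Big\{\sqrt{\tau T},\frac{\tau\log T}\sigma\Big\}+Nd\log T+N\tau\sqrt{d\log T}\Big),
$$
and
\begin{equation}\label{eq:cacv}
\E[\CACV(T)]=\calO\Big(\big(\sqrt{d\log T}+N\tau d^{1/4}\big)\log T\Big).
\end{equation}
The losses may be chosen adaptively.
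\end{theorem}

For convex losses, the regret is $\calO(N\sqrt{\tau T})$ as soon as $T\ge m^2+\tau m$. This order is the best possible under Assumption~\ref{as:net}, by the usual argument for delayed feedback \cite{weinberger}. Take $N\ge2$ and $\calX=\calB$, and allow communication only once every $\tau$ time-steps. Give unit 1 zero losses, and give all other units the loss $\pm[x]_1$, with a new random sign in each period. Unit 1 never knows the current sign, so its expected regret is $\Omega(N\sqrt{\tau T})$. Theorem~\ref{thm:full} is a result for long horizons: its regret bound is uninformative when $T\le d\log T$.

The search phase can also be run within groups of nearby units. This gives a polynomial gain even on paths and rings.

\begin{corollary}[Arbitrary connected graphs]\label{cor:graph}
On any fixed connected undirected graph known to the units, the regret bound of Theorem~\ref{thm:full} can be achieved with $\E[\CACV(T)]=\tilde\calO(\sqrt d+Nd^{3/8})$.
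\end{corollary}

{\bf Communication and computation cost.} Each unit originates $\calO(d)$ numbers per time-step. On the complete graph this is also the load on each edge, as in \cite{yps}. On other graphs, relaying can multiply the load by up to $N\tau$. Problem (\ref{eq:center}) is an explicit log-determinant program in $(z,A)$ involving the ball and at most $4m$ cuts, and we assume that it is solved exactly. It requires no further access to the constraints, but it costs much more arithmetic than a gradient step.

\section{One-Point Bandit Feedback}

Suppose now that unit $i$ learns only one value of $\ell_{i,t}$, at a point near $x_i(t)$. As in \cite{yps}, the constraints are still evaluated at $x_i(t)$, and both regret and violation are measured at $x_i(t)$.

\begin{assumption}\label{as:bounded}
The losses are fixed in advance, and $|\ell_{i,t}|\le C$ on $\calB$ for some $C\ge1$.
\end{assumption}

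Fix $\varepsilon\in(0,1/2]$. Unit $i$ draws $u_i(t)$ uniformly from the unit sphere and forms the estimator of \cite{flaxman},
$$
g_{i,t}=\frac{(1-\varepsilon)d}\varepsilon\,\ell_{i,t}\big((1-\varepsilon)x_i(t)+\varepsilon u_i(t)\big)\,u_i(t).
$$
It then runs DOCO-SC with the surrogate
\begin{equation}\label{eq:bsurrogate}
q_{i,t}(x)=\ip{g_{i,t}}{x-x_i(t)}+\frac\sigma8\|x-x_i(t)\|^2.
\end{equation}

\begin{theorem}[Convex and strongly convex losses, bandit feedback]\label{thm:bandit}
Under Assumptions \ref{as:v}--\ref{as:bounded}, DOCO-SC with the surrogates (\ref{eq:bsurrogate}) and $\eta=\eta(2Cd/\varepsilon,\sigma/4)$ satisfies (\ref{eq:cacv}) and
$$
\max_i\E[\Reg(i,T)]=\calO(N\varepsilon T+N/\eta).
$$
\end{theorem}

For large $T$, optimizing $\varepsilon$ gives regret $\calO(N\sqrt{Cd}\,\tau^{1/4}T^{3/4})$ for convex losses, and $\calO(N(\tau C^2d^2\log T/\sigma)^{1/3}T^{2/3})$ for $\sigma>0$. These are the exponents of $T$ obtained in \cite{yps}, where they come with violations growing as $T^{5/8}$ and $\sqrt{T\log T}$.

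\section{Fundamental Limits}

The following bounds allow shared randomness, messages of any size, and unlimited computation. All losses are zero, so the bounds cannot be avoided by accepting a larger regret.

\begin{theorem}[Lower bounds on the violation]\label{thm:lower}
For every algorithm, each of the following holds for some single constraint ($p=1$) satisfying Assumption~\ref{as:v}.
\begin{itemize}
\item[(i)] On any network, $\E[\CACV(T)]\ge\frac12\sqrt{\min\{d,NT\}}$.
\item[(ii)] If $\tau\le d\le T$ and messages are exchanged only at the end of time-steps $\tau,2\tau,\ldots$, then
$$
\E[\CACV(T)]=\Omega\Big(\frac{N(d\tau)^{1/4}}{\log(2Nd)}\Big).
$$
\end{itemize}
\end{theorem}

A network that is complete at multiples of $\tau$ and empty otherwise satisfies Assumption~\ref{as:net}. Part (ii) therefore shows that some power of $\tau$ must appear in (\ref{eq:cacv}). With $\tau=1$, part (ii) imposes no restriction and applies to every network. Together with Theorem~\ref{thm:full}, this gives our main conclusion.

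\begin{corollary}[Minimax violation]
Let $T\ge d$, and fix a network whose latency is polylogarithmic in $NdT$ or satisfies $N\tau\le d^{1/4}$. The smallest worst-case value of $\E[\CACV(T)]$ over all algorithms is $\tilde\Theta(\sqrt d+Nd^{1/4})$. DOCO-SC attains this order together with the regret bound of Theorem~\ref{thm:full}.
\end{corollary}

The first case covers complete graphs, stars and expanders. The second covers every time-varying network admitted in \cite{yps}, provided that $N^2B\le d^{1/4}$.

\section{Conclusions}

Units that share their constraints can share the cost of learning them. On networks of low latency, the optimal violation per unit is $\tilde\Theta(\sqrt d/N+d^{1/4})$, and over long horizons it is compatible with optimal regret for convex losses. We have not determined the optimal dependence on large latencies, where our bounds have $\tau^{1/4}$ and $\tau$. We also do not know how far the additive regret term $Nd\log T$ can be reduced, or whether the linear speedup is possible with $\calO(d)$ arithmetic per unit and time-step.

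\begin{appendices}

\section{Proof of Theorem \ref{thm:full}}

\subsection{Key lemmas}

The constraint $z+A\calB\subseteq P$ is jointly convex in $(z,A)$, so $b_P$ is convex. It tends to infinity at the boundary of $P$, does not decrease when $P$ shrinks, and is nonnegative when $P\subseteq\calB$. The objective in (\ref{eq:center}) is thus $1$-strongly convex and has a unique minimizer, which lies in the interior of $P$.

The first lemma is a pointwise form of the volume reduction behind the method of inscribed ellipsoids.

\begin{lemma}[Midpoint Inequality]\label{lem:mid}
Let $P'\subseteq P$ be convex bodies, and let $z\in\operatorname{int}P$ and $z'\in\operatorname{int}P'$ with $z\notin P'$. Then
$$
b_P\Big(\frac{z+z'}2\Big)\le\frac{b_P(z)+b_{P'}(z')}2-\frac1{16}.
$$
\end{lemma}
\noindent{\em Proof.}
An invertible affine change of coordinates shifts all three values of $b$ by the same constant. We may therefore assume that the optimal ellipsoids at $z$ and $z'$ are $w+A\calB$ and $-w+\calB$, with $A$ symmetric and positive definite. The midpoint is then $0$, and $\frac12(b_P(z)+b_{P'}(z'))=-\log\det A$. Since $z\notin P'$, we have $\|w\|\ge1/2$.

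For $\xi\in\reals^d$, put $\mu=\frac12(\|A\xi\|+\|\xi\|)$ and $\nu=\frac12(\|A\xi\|-\|\xi\|)$. Both ellipsoids lie in $P$, so the support function of $P$ at $\xi$ is at least
$$
\max\{\ip w\xi+\|A\xi\|,\ -\ip w\xi+\|\xi\|\}=\mu+|\ip w\xi+\nu|.
$$
We have $\mu\ge\frac12\|(A+I)\xi\|$ and $|\nu|\le\frac12\|(A-I)\xi\|$. Using $(a+b)^2\ge a^2/3-b^2/2$, the square of the last display is at least
$$
\mu^2+\frac13\ip w\xi^2-\frac12\nu^2\ \ge\ \xi^{\mathsf T}S\xi,\qquad S:=A+\frac18(A-I)^2+\frac13ww^{\mathsf T}.
$$
Hence $S^{1/2}\calB\subseteq P$ and $b_P(0)\le-\log\det S$. Let $\lambda$ be the largest eigenvalue of $A$. Since $\det(I+Y)\ge1+\operatorname{tr}Y$ for $Y\succeq0$,
$$
\frac{\det S}{\det A}\ge1+\frac{(\lambda-1)^2}{8\lambda}+\frac1{12\lambda}=\frac34+\frac\lambda8+\frac5{24\lambda}\ge\frac34+2\sqrt{\frac5{192}}>e^{1/16}.
$$
Taking logarithms completes the proof. \hfill$\square$

\begin{lemma}[Effect of Cuts]\label{lem:cut}
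Let $P'\subseteq P$ be intersections of $\calB$ with finitely many cuts, and write $z=z(P,\phi)$ and $z'=z(P',\phi)$.
\begin{itemize}
\item[(i)] For every $u\in\calX$, $\Phi(P,\phi)\le1+\phi((1-1/T)u)$.
\item[(ii)] $\Phi(P',\phi)-\Phi(P,\phi)\ge\frac12\|z'-z\|^2$.
\item[(iii)] If $z\notin P'$, then $\Phi(P',\phi)-\Phi(P,\phi)\ge1/m$.
\end{itemize}
\end{lemma}
\noindent{\em Proof.}
The ball of radius $1/T$ around $u'=(1-1/T)u$ lies in $\calB$, and its points are within $2/T$ of $u$. On this ball $h_w\le v\le2/T$, so it lies in every cut. Thus $P$ and $P'$ are convex bodies, and $\frac8mb_P(u')\le16d\log T/m\le\frac12$. This proves (i). Part (ii) follows from $b_{P'}\ge b_P$ and strong convexity. For (iii), evaluate the objective for $P$ at $(z+z')/2$. Convexity and Lemma~\ref{lem:mid} give
$$
\Phi(P,\phi)\le\frac{\Phi(P,\phi)+\Phi(P',\phi)}2-\frac8m\cdot\frac1{16},
$$
which is the claim. \hfill$\square$

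\medskip
The next lemma contains the network speedup.

\begin{lemma}[Search Phase]\label{lem:search}
Let $\Gamma=16\theta+3\sqrt m/n$. For $k=0$ and for every completed epoch $k$, we have $\E[v(y_k)]\le\Gamma/(k+1)$. Every decision played in epoch $k$ has expected violation at most $2\Gamma/k$.
\end{lemma}
\noindent{\em Proof.}
{\em Movement of the center.} Let $\Delta_k$ be the increase of $\Phi(P,0)$ in epoch $k$, and let $\pi_k=\sum_{j=1}^n\|z_{k,j+1}-z_{k,j}\|$. We have $0\le\Phi(P,0)\le1$ throughout. By Lemma~\ref{lem:cut}, the center moves at most $m$ times, and the squared lengths of its moves sum to at most $2$. Also, every $z_{k,j}$ is within $\sqrt{2\Delta_k}$ of $z_{k,1}$. Therefore
\begin{equation}\label{eq:budget}
\sum_k\Delta_k\le1,\qquad\sum_k\pi_k\le\sqrt{2m},\qquad\|\bar z_k-z_{k,1}\|^2\le2\Delta_k.
\end{equation}

{\em Smoothing.} We use the following fact from \cite{dbw}. If $f$ is convex and $1$-Lipschitz on $\reals^d$ and $U$ is uniform on $\calB$, then $x\mapsto\E f(x+rU)$ has gradient $\E\nabla f(x+rU)$, and this gradient is $(\sqrt d/r)$-Lipschitz. Apply it to a convex $1$-Lipschitz extension of $v|_\calB$, and set
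$$
F_k(x)=\E_U\,v((1-r_k)x+r_kU),\qquad x\in\calB.
$$
The function $F_k$ is convex. Its gradient is $\theta k$-Lipschitz, because $(1-r_k)^2\sqrt d/r_k\le\theta k$. Moreover, $|F_k-v|\le2r_k$ and $|F_k-F_{k-1}|\le2(r_{k-1}-r_k)$ on $\calB$.

Let $\Lambda_k$ be the linearization of $F_k$ at $\tilde x_k$. With $w=(1-r_k)\tilde x_k+r_kU$, every fixed $z\in\calB$ satisfies
$$
\Lambda_k(z)=\E_U\,h_w((1-r_k)z+r_kU)\le\E_U\,h_w(z)+2r_k.
$$
The perturbation defining $w_{k,j}$ is independent of $(\tilde x_k,z_{k,j})$, since $z_{k,j}$ depends only on cuts processed earlier. So the inequality can be applied conditionally with $z=z_{k,j}$ and $w=w_{k,j}$. Whether or not this cut is added, $z_{k,j+1}\in H_{w_{k,j}}$, and hence
$$
h_{w_{k,j}}(z_{k,j})\le2/T+\|z_{k,j+1}-z_{k,j}\|.
$$
Averaging over $j$, and using $kr_k\le\theta$ and $k\le T$, we obtain
\begin{equation}\label{eq:lin}
k\,\E[\Lambda_k(\bar z_k)]\le k\Big(2r_k+\frac2T+\frac{\E[\pi_k]}n\Big)\le4\theta+\frac kn\E[\pi_k].
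\end{equation}

{\em Acceleration.} We have $y_k-\tilde x_k=\alpha_k(\bar z_k-z_{k,1})$. Smoothness, the inequality $\Lambda_k\le F_k$, and (\ref{eq:budget}) give
$$
F_k(y_k)\le(1-\alpha_k)F_k(y_{k-1})+\alpha_k\Lambda_k(\bar z_k)+\theta k\alpha_k^2\Delta_k.
$$
Multiply by $a_k=k(k+1)/2$. We have $a_k(1-\alpha_k)=a_{k-1}$, $a_k\alpha_k=k$, $a_k\alpha_k^2\le2$, and $2a_{k-1}(r_{k-1}-r_k)\le\theta$. With (\ref{eq:lin}), this yields
$$
a_k\E[F_k(y_k)]\le a_{k-1}\E[F_{k-1}(y_{k-1})]+5\theta+\frac kn\E[\pi_k]+2\theta k\,\E[\Delta_k].
$$
Summing and applying (\ref{eq:budget}) gives $a_k\E[F_k(y_k)]\le k(7\theta+\sqrt{2m}/n)$. The first claim follows because $v\le F_k+2\theta/(k+1)$. For $k=0$ it follows from $v(0)\le1$.

Finally, a decision in epoch $k$ is within $2\alpha_k+2r_k\le6\theta/k\le\Gamma/k$ of $y_{k-1}$. This proves the second claim. \hfill$\square$

\medskip
For the tracking phase, let $\mathcal I=\{t:T_0<t\le T-\tau+1\}$ be the set of time-steps whose surrogates are used. For $t\in\mathcal I$, let $\hat z_t$ be the center immediately after $q_t$ is added to $\phi$, and put $e_t=\max_i\|x_i(t)-\hat z_t\|$.

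\begin{lemma}[Tracking Phase]\label{lem:track}
Suppose that the $q_{i,t}$ are arbitrary $M$-Lipschitz, $\sigma$-strongly convex functions on $\calB$, with $M\ge1$, and that $\eta=\eta(M,\sigma)$. Then (\ref{eq:cacv}) holds, and on every run, for every $u\in\calX$,
$$
\sum_{t\in\mathcal I}\big(q_t(\hat z_t)-q_t(u)+3Me_t\big)=\calO(1/\eta).
$$
\end{lemma}
\noindent{\em Proof.}
{\em Stages.} Let $J$ be the final stage index, so that stages $1,\ldots,J-1$ end with a reset. Write $\eta_j=2^{1-j}\eta$ and $u'=(1-1/T)u$. Let $\mathcal I_j$ index the surrogates added in stage $j$, and let $D_j$ be the value of $D$ at the end of that stage.

Each stage starts with $\Phi=0$. Its cuts increase $\Phi$ by $D_j$ in total. Adding $\eta_jq_t$ changes $\Phi$ by at least $\eta_jq_t(\hat z_t)$, because the old objective at $\hat z_t$ is at least its minimum. By Lemma~\ref{lem:cut}(i),
\begin{equation}\label{eq:stage}
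\eta_j\sum_{t\in\mathcal I_j}\big(q_t(\hat z_t)-q_t(u')\big)\le1-D_j.
\end{equation}
For $j<J$ the right-hand side is at most $-3$. The left-hand side is at least $-2^{2-j}T$, since $\eta M\le1$. It follows that $J\le\bar J:=2+\log_2T$. Dividing (\ref{eq:stage}) by $\eta_j$ and summing over the stages gives
\begin{equation}\label{eq:surplus}
\sum_{t\in\mathcal I}\big(q_t(\hat z_t)-q_t(u)\big)\le\frac{2^{J-1}-3(2^{J-1}-1)}\eta+M\le\frac{4-2^J}\eta.
\end{equation}

{\em Movement within a stage.} By Lemma~\ref{lem:cut}(iii), a stage has at most $4m$ rejections. Those before the last one contribute less than $4$ to $D$. By Lemma~\ref{lem:cut}(ii) and the Cauchy--Schwarz inequality, they move the center by at most $\sqrt{32m}$ in total. The last rejection and the reset move it by at most $2$ each. As $m\ge36$, all these moves have total length at most $7\sqrt m$.

After the $l$th surrogate of stage $j$ is added, the objective is $(1+\eta_j\sigma l)$-strongly convex. The resulting move has a length $\rho$ with $\frac12(1+\eta_j\sigma l)\rho^2\le\eta_jM\rho$, so $\rho\le2M\min\{\eta,1/(\sigma l)\}$. The whole movement in a stage is therefore at most
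$$
\Pi=7\sqrt m+2M\min\{\eta T,\ 2\log T/\sigma\}.
$$

{\em Disagreement.} There are at most $\tau+4mJ$ fallback steps, and $e_t\le2$ in each of them. In any other step $t\in\mathcal I$, every unit plays $z_t$ or $z_{t-\tau}$. Then $e_t$ is at most the movement of the center during time-steps $t-\tau,\ldots,t+\tau-1$. Hence
$$
\sum_{t\in\mathcal I}e_t\le2\tau+8mJ+2\tau J\Pi.
$$
Whichever term attains the minimum in (\ref{eq:eta}), we have $\tau M^2\min\{\eta T,2\log T/\sigma\}\le2/\eta$. Consequently,
$$
3M\sum_{t\in\mathcal I}e_t\le6M\tau+J\Big(24Mm+42M\tau\sqrt m+\frac{24}\eta\Big)\le\frac{6+66J}\eta.
$$
Adding (\ref{eq:surplus}) proves the displayed claim, since $10+66J-2^J$ is bounded above by an absolute constant.

{\em Violation.} There are four kinds of decisions.
\begin{itemize}
\item By Lemma~\ref{lem:search}, the search phase contributes at most $4N\tau\Gamma(1+\log T)$ in expectation.
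\item Accepted points contribute at most $NT\cdot2/T=2N$.
\item A rejected point $z_t$ is played as a test by unit 1 only. If $z_t^+\in H_{z_t}$ is the center after the cut, then $v(z_t)=h_{z_t}(z_t)\le2/T+\|z_t^+-z_t\|$. These tests contribute at most $2+7\bar J\sqrt m$.
\item Plays of $y_K$ contribute at most $N(\tau+4m\bar J)\Gamma/(K+1)\le N\tau\Gamma(1+4\bar J)$ in expectation.
\end{itemize}
Since $N\tau\Gamma=16N\tau d^{1/4}+3\sqrt m$, the sum satisfies (\ref{eq:cacv}). \hfill$\square$

\subsection{Proof of the theorem}

The surrogates (\ref{eq:surrogate}) are $3$-Lipschitz and $\sigma$-strongly convex on $\calB$, so Lemma~\ref{lem:track} applies with $M=3$ and gives (\ref{eq:cacv}).

Fix a unit $i$, a point $u\in\calX$, and $t\in\mathcal I$. By strong convexity, $\ell_{j,t}(x_j(t))-\ell_{j,t}(u)\le-q_{j,t}(u)$ for every $j$. Also $\|x_i(t)-x_j(t)\|\le2e_t$, and $q_t(\hat z_t)\ge-Me_t$ because $q_{j,t}(x_j(t))=0$. Thus
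\begin{equation}\label{eq:reduce}
\frac1N\sum_{j=1}^N\big(\ell_{j,t}(x_i(t))-\ell_{j,t}(u)\big)\le2e_t-q_t(u)\le q_t(\hat z_t)-q_t(u)+3Me_t.
\end{equation}
At most $2m+3\tau$ time-steps lie outside $\mathcal I$, and each adds at most $2N$ to the regret. By Lemma~\ref{lem:track}, $\Reg(i,T)=\calO(N/\eta)$, which is the stated bound. The search phase does not use the losses, and all other estimates hold on every run, so adaptive losses are covered. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:graph}}

Let $n_0=\min\{N,\lceil d^{1/8}\rceil\}$. Choose a maximal set of vertices with pairwise distances greater than $2n_0$, and assign each unit to a nearest chosen vertex. Each group contains a ball of radius $n_0$, and hence at least $n_0$ units. Its members are within distance $\tau_0=\min\{4n_0,\tau\}$ of each other in the graph.

Run Algorithm~\ref{alg:search} separately in each group, with latency $\tau_0$ and $K=\lceil(m+\tau)/\tau_0\rceil$. Then run Algorithm~\ref{alg:track} on the whole network, with each unit using the point $y_K$ of its own group. The regret analysis is unchanged, since $T_0=\calO(m+\tau)$. Lemma~\ref{lem:search} holds in each group with $\tau_0\Gamma\le64n_0d^{1/4}+3\sqrt m/n_0$. Search and fallback steps cost each unit $\calO(\tau_0\Gamma\log T)$ in expectation. The total violation is $\tilde\calO(\sqrt d+Nn_0d^{1/4}+N\sqrt d/n_0)=\tilde\calO(\sqrt d+Nd^{3/8})$. \hfill$\square$

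\section{Proof of Theorem \ref{thm:bandit}}

The surrogates (\ref{eq:bsurrogate}) are $(\sigma/4)$-strongly convex and $M$-Lipschitz on $\calB$, with $M=2Cd/\varepsilon$. Lemma~\ref{lem:track} therefore applies and gives (\ref{eq:cacv}).

Let $\tilde\ell_{j,t}(x)=\E_U\,\ell_{j,t}((1-\varepsilon)x+\varepsilon U)$, with $U$ uniform on $\calB$. This function is $(\sigma/4)$-strongly convex and differs from $\ell_{j,t}$ by at most $2\varepsilon$. By the identity of \cite{flaxman}, the conditional mean of $g_{j,t}$ given $x_j(t)$ is $\nabla\tilde\ell_{j,t}(x_j(t))$. The best fixed decision $u\in\calX$ is not random, so
$$
\E[\ell_{j,t}(x_j(t))-\ell_{j,t}(u)]\le4\varepsilon-\E[q_{j,t}(u)].
$$
Hence (\ref{eq:reduce}) holds in expectation with an extra term $4\varepsilon$. Summing over $t$ as before proves the theorem. \hfill$\square$

\section{Proof of Theorem \ref{thm:lower}}

\subsection{Key lemma}

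Let $s$ be uniform on $\{-1,1\}^W$. A query $\xi\in\reals^W$ is answered by the smallest index $l$ maximizing $-s_l\xi_l$, together with $s_l$. Call the query a \emph{miss} if $\max_l(-s_l\xi_l)\ge0$. The following argument is adapted from \cite{gkns}.

\begin{lemma}[Hidden Signs]\label{lem:sign}
For any adaptive sequence of $Q$ queries, there is a random variable $X\sim\mathrm{Binomial}(W,1/2)$ such that the first $\min\{Q,X\}$ queries are misses.
\end{lemma}
\noindent{\em Proof.}
Given a query $\xi$, expose the signs that are still hidden in decreasing order of $|\xi_l|$, breaking ties by increasing index. Stop at the first \emph{wrong} sign, meaning $s_l\ne\operatorname{sign}(\xi_l)$ with $\operatorname{sign}(0)=1$, or when no hidden sign remains.

If we stop at a wrong sign $s_l$, then $-s_l\xi_l=|\xi_l|\ge0$, and the query is a miss. No index that remains hidden can be the smallest maximizer. The answer is therefore always determined by the exposed signs. So each newly exposed sign is wrong with conditional probability $1/2$. Continue with dummy queries until all signs are exposed, and let $X$ count the wrong ones. Each of the first $X$ queries stops at a wrong sign. \hfill$\square$

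\subsection{Proof of the theorem}

It suffices to bound the expected violation for a random constraint, with the randomness of the algorithm fixed.

{\bf Part (i).} Let $W=\min\{d,NT\}$ and $c(x)=\max_{l\le W}(W^{-1/2}-s_l[x]_l)$, with the subgradient taken from the smallest maximizing index. The unit vector $(s/\sqrt W,0)$ is feasible. List the $NT$ decisions in chronological order. Each miss has violation at least $W^{-1/2}$, so Lemma~\ref{lem:sign} gives $\E[\CACV(T)]\ge W^{-1/2}\E[X]=\sqrt W/2$.

{\bf Part (ii).} Set
$$
\lambda=\log(8Nd^2),\qquad\gamma=2\sqrt{\lambda/d},\qquad W=\lceil8\tau\lambda\rceil,\qquad L=\Big\lfloor\frac1{5\gamma\sqrt W}\Big\rfloor.
$$
If $L=0$, then $d<900\tau\lambda^2$. In this case use the constraint of part (i) with $\tau$ signs. Every unit is alone during the first $\tau$ time-steps, so the expected violation is at least $N\sqrt\tau/2=\Omega(N(d\tau)^{1/4}/\lambda)$. From now on let $L\ge1$. Then $\gamma\le1/5$ and $L\tau\le LW\le1/(25\gamma^2)\le d/2$.

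{\em The constraint.} Draw a uniformly random orthonormal family $(e_{k,l})_{k\le L,\,l\le W}$ in $\reals^d$, and independent uniform signs $s_{k,l}$. We call $k$ the block index. Put $a=1/\sqrt{LW}$ and $\delta=a/(2L)$. For $k\le L$, define
\begin{align*}
\psi_k(x)&=\max\{\ip wx:\ \|w\|\le1,\ |\ip w{e_{j,l}}|\le\gamma\text{ for all }j\le k,\ l\le W\},\\
c^{(k)}(x)&=\max\Big\{\psi_k(x)-\gamma/a,\ \max_{j\le k,\,l\le W}\big(a-j\delta-s_{j,l}\ip{e_{j,l}}x\big)\Big\}.
\end{align*}
Ties are resolved in favor of the first term, and then lexicographically in $(j,l)$. The subgradient of $\psi_k$ is the maximizer $w$ of least norm. The constraint is $c=c^{(L)}$, which is convex and $1$-Lipschitz. The unit vector $u=a\sum_{k,l}s_{k,l}e_{k,l}$ is feasible, because $\psi_L(u)\le aLW\gamma=\gamma/a$ and each affine piece is negative at $u$.

{\em An auxiliary run.} Divide the first $L\tau$ time-steps into $L$ periods of length $\tau$. In the auxiliary run, evaluations in period $k$ are answered by $c^{(k)}$. For a decision $x$ in period $k$, let $x^\perp$ be its component orthogonal to blocks $1,\ldots,k$. Call $x$ \emph{regular} if
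\begin{itemize}
\item[(a)] $|\ip{e_{j,l}}x|\le\gamma\|x^\perp\|$ for all $j>k$ and $l\le W$, and
\item[(b)] $s_{k,l}\ip{e_{k,l}}x\le0$ for some $l\le W$.
\end{itemize}

The decisions of period $k$ depend only on the vectors and signs of blocks $1,\ldots,k$. Given these, each later vector is uniform on the unit sphere of a subspace of dimension at least $d/2$. By the standard bound on spherical caps, each inequality in (a) fails with probability at most $2e^{-d\gamma^2/4}=1/(4Nd^2)$. There are at most $Nd^2$ such inequalities in the run.

For (b), fix a unit and a period $k$, and condition on all vectors and on the signs of earlier blocks. The unit receives no message during the period. Its evaluations depend on the signs of block $k$ only through the answers of Lemma~\ref{lem:sign} to the queries $\xi=(\ip{e_{k,l}}x)_{l\le W}$. Since $W\ge4\tau$, Hoeffding's inequality shows that (b) fails for one of its $\tau$ decisions with probability at most $\mathbb P(X<\tau)\le e^{-W/8}\le1/(8Nd^2)$. There are at most $Nd$ pairs of a unit and a period. Altogether, with probability at least $1/2$, all decisions of the auxiliary run are regular.

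{\em The two runs agree.} We show that $c$ and $c^{(k)}$ return the same answer at a regular decision $x$ of period $k$.

Let $w$ be the maximizer of least norm for $\psi_k(x)$. Its component $w^\perp$ is a multiple of $x^\perp$. Indeed, projecting $w^\perp$ onto the span of $x^\perp$ preserves feasibility and the objective, and would otherwise reduce the norm. By (a), $|\ip w{e_{j,l}}|\le\gamma$ also for $j>k$. So $w$ is feasible for the more constrained problem defining $\psi_L(x)$. It follows that $\psi_L(x)=\psi_k(x)$, with the same maximizer of least norm.

Next write $\rho=\|x^\perp\|$. By (a), every affine piece from a block $j>k$ is at most $a-(k+1)\delta+\gamma\rho$ at $x$. If $\gamma\rho<\delta$, this is less than $a-k\delta$, which is at most $c^{(k)}(x)$ by (b). If $\gamma\rho\ge\delta$, then
$$
(1-\gamma)\rho\ge\frac a{4L\gamma}\ge a(1+\gamma LW)=a+\frac\gamma a,
$$
where we used $4L\gamma+4L^2W\gamma^2\le\frac45+\frac4{25}<1$. Since $\psi_k(x)\ge\rho$, this gives $c^{(k)}(x)\ge\rho-\gamma/a\ge a+\gamma\rho$. In both cases, all pieces from later blocks are strictly below $c^{(k)}(x)$, and the two answers coincide.

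{\em Conclusion.} By induction on time, the true run equals the auxiliary run whenever all decisions of the latter are regular. By (b), each of these $NL\tau$ decisions then has violation at least $a-L\delta=a/2$. Using $L\ge1/(10\gamma\sqrt W)$ and $W\le9\tau\lambda$, we obtain
$$
\E[\CACV(T)]\ge\frac{N\tau}4\sqrt{\frac LW}\ge\frac{N\tau}{4\sqrt{10\gamma}\,W^{3/4}}=\Omega\Big(\frac{N(d\tau)^{1/4}}\lambda\Big).
$$
Since $\lambda\le3\log(2Nd)$, the theorem follows. \hfill$\square$

\end{appendices}

\end{document}
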